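# Opportunistic scheduling of flows: the worst-case cost of index and best-rate policies

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study a slotted server shared by users that arrive at random, have geometric service requirements, and see independent finite-state channels that are i.i.d. over time. Ayesta, Erausquin, Jonckheere and Verloop proved that best-rate policies with myopic ($c\mu$) tie-breaking are optimal on the fluid scale. That result gives no guarantee on the long-run average holding cost, and we determine how strong such a guarantee can be. Let $q$ be the smallest probability, over the classes, of being in the best channel state, and let $\bar\mu<1$ be the largest departure probability per slot. (1) At every stable load, these policies cost at most $1+\frac{1-q}{q(1-\bar\mu)}$ times the optimum. (2) For every $q\in(0,1)$ we construct ON/OFF systems, with many classes and load close to one, in which every index policy loses a factor arbitrarily close to $1/q$ in mean delay. The index may be tuned to the system, and may depend on the user's class, its channel state and fresh randomness. (3) With unequal holding costs, we construct two-class systems in which every best-rate policy loses the same factor. Hence, as $\bar\mu\to0$, the best worst-case ratio in each of these two families is exactly $1/q$.

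## I. Introduction

A wireless base station can increase its throughput by serving users when their channels are good. To keep delays small, it should also favor users that are close to completion. Flow-level models, in which users arrive and leave after a finite download, capture both goals [2]. Most schedulers proposed for these models are index policies: each user gets a number that depends on its class and channel state, and the highest number wins. Examples are Score-Based (SB) [3], Proportionally Best (PB) [4] and Potential Improvement (PI) [5].

Ayesta, Erausquin, Jonckheere and Verloop [1] identified two useful properties. Best-Rate (BR) policies serve a user in its best channel state whenever there is one, and they are stable whenever any policy is. Best-Rate Priority (BRP) policies, such as PI, also break ties by the $c\mu$ rule, and they are optimal on the fluid scale. The authors point out that this gives no guarantee on the average holding cost, for which they rely on simulations. They also expect index-type tie-breaking to be the right choice for phase-type requirements.

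Later work treated Markovian channels [6], [7], [8] and size-aware indices [9]. The optimality results closest to this model are asymptotic. They let arrival rates and capacity grow together [10], or take a heavy-traffic limit in a related queueing model [11], [12]. Worst-case guarantees are known for some restless bandits without arrivals [13], and for online scheduling with a faster server [14]. We know of no earlier result that determines the worst-case steady-state ratio of index or BR policies in the model of [1].

We determine this ratio in the limit of short slots. Write $q$ for the smallest probability of a best channel state and $\bar\mu$ for the largest departure probability in a slot.

First, we prove that every BRP policy is within a factor $1+\frac{1-q}{q(1-\bar\mu)}$ of optimal, for any number of classes and any stable load. The result extends to phase-type requirements with observed phases, when ties are broken by the Gittins index. The proof uses the work-decomposition method of Glazebrook and Niño-Mora [15], in the form given by Scully, Grosof and Harchol-Balter [16], [17]. The new step charges each user that is passed over to a slot in which it would have been served.

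Second, and this is our main result, no index policy has a guarantee better than $1/q$. This holds for mean delay on ON/OFF channels, even if the index is randomized and chosen with knowledge of all parameters. The examples have many classes, widely separated sizes and load close to one. A correlation inequality shows that an index policy keeps about $\frac1q\log\frac1{1-\rho}$ users in these systems at load $\rho$. A tie-breaking rule that counts users needs only about $\log\frac1{1-\rho}$.

Third, two natural ways around this bound are also limited. Policies that count the users of each class only up to $L$ lose a factor of at least $(1/q-1)/L$ in the worst case. With unequal holding costs, BR policies lose $1/q$ whatever their tie-breaking rule.

Sections II and III describe the model and the policies. Section IV proves the guarantee. Section V gives the lower bound for index policies, and Section VI the other two. The two longer proofs are in the appendices.

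## II. Model Description

We use the model of [1]. There are finitely many classes, and at most one user is served per slot. The vectors of arrivals are i.i.d. over slots, with finite second moments and means $\lambda_k>0$. A user is counted, and can be served, from the slot after its arrival.

In each slot a class-$k$ user is in channel state $n\in\{1,\dots,N_k\}$ with probability $q_{k,n}$, independently of everything else. If it is served in that state, it departs with probability $\mu_{k,n}$, where $\mu_{k,1}<\dots<\mu_{k,N_k}$. State $N_k$ is the *best* state. We write
$$q_k=q_{k,N_k}>0,\quad \mu_k=\mu_{k,N_k}>0,\quad \rho_k=\lambda_k/\mu_k,\quad q=\min_k q_k,\quad \bar\mu=\max_k\mu_k .$$
Throughout, $\rho=\sum_k\rho_k<1$, which is the maximum stability condition of [1].

As in [1], a policy decides from the current numbers of users in each class and channel state. It may randomize and it may idle. The vector $X(t)$ of numbers of users per class is then a Markov chain. We write $|x|$ for the $l_1$ norm and $\Delta V(x)=\mathbb E[V(X(1))-V(x)\mid X(0)=x]$.

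*Performance criterion:* Given holding costs $c_k>0$ and $X(0)=0$, let
$$J^f=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E[c\cdot X(t)],\qquad J^*=\inf_f J^f .$$
With unit costs, $J^f$ is proportional to the mean delay.

**Remark 1.** Small $\bar\mu$ means that a download lasts many slots. This is the regime in which [1, Remark 1] justifies the model.

We use three standard facts.

**Lemma II.1.** *Fix a policy $f$ and a function $V\ge0$.*

*(a) If $J^f<\infty$, there is a stationary law $\pi$ with $\mathbb E_\pi[c\cdot X]\le J^f$. If, in addition, the empty state is reachable from every state, then equality holds, and the law and mean of $X(t)$ converge to those of $\pi$.*

*(b) If $\Delta V(x)\le C-\kappa|x|$ for all $x$, with $\kappa>0$, then $J^f\le C\max_kc_k/\kappa$.*

*(c) If $\pi$ is stationary and $V(X(1))-V(X(0))$ is integrable under $\pi$, then $\mathbb E_\pi\Delta V=0$. This applies to quadratic $V$ when $\pi$ has finite mean.*

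**Proof:** In (a), the time-averaged laws are tight, and Fatou's lemma applies to any limit point. Under the extra assumption, the empty state is positive recurrent. It is aperiodic because $\sum_k\lambda_k<1$, and the means converge because $\mathbb P(X(t)=x)\le\pi(x)/\pi(0)$. For (b), sum the drifts over time. For (c), apply stationarity to $\min(V,n)$ and use dominated convergence. □

## III. Policies

**Definition 1 (BR and BRP policies [1]).** *A policy is BR if it serves a user in its best state whenever such a user is present. It is BRP if, among these users, it serves one with the largest $c_k\mu_k$.*

**Definition 2 (Index policy).** *In each slot a common random variable $\omega$ is drawn from a fixed law, and each user draws a uniform variable $U$. All draws are independent. A class-$k$ user in channel state $n$ gets the index $I(k,n,U,\omega)$. The user with the highest index is served, and remaining ties go to the largest $U$.*

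The function $I$ may depend on all system parameters, including the arrival rates. Definition 2 covers the priority-index policies of [1] when ties are broken by a fixed order of the classes, by a random order of the classes, or uniformly among the tied users. In particular, it covers SB, PB, PI, Relative Best and the $c\mu$ rule. Other tie-breaking rules that ignore the numbers of users are covered by Theorem VI.1.

## IV. A guarantee at every load

### A. Phase-type requirements

This section uses a more general model. Each user carries an observed *phase* from a finite set, and each phase $i$ belongs to one class, whose $c_i$ and $q_i$ it inherits. A service is *effective* with a probability that depends on the class and the channel state, and equals one in the best state.

An effective service moves a user from phase $i$ to phase $j$ of the same class with probability $P_{ij}$. With the remaining probability the user departs. We assume that $P$ is transient. With $\lambda_i$ the arrival rate into phase $i$, put
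$$\nu=\lambda(I-P)^{-1},\qquad \rho=\sum_i\nu_i<1,\qquad \bar\mu=\max_i(1-P_{ii}).$$
The state $X$ now counts users per phase, and Lemma II.1 is unchanged. Section II is the case of one phase per class, with $P_{kk}=1-\mu_k$ and a service effective with probability $\mu_{k,n}/\mu_k$.

We recall the stopping problem of [16], [17]. A single user in phase $i$ receives effective services at cost one each, and we may give up at any time at cost $rc_i$. The optimal cost satisfies
$$v_i(r)=\min\{rc_i,\ 1+(Pv(r))_i\}.$$
It is a minimum over finitely many stopping sets. Hence it is concave, piecewise linear and nondecreasing in $r$, and it is at most the mean remaining requirement.

The *rank* of phase $i$ is $R_i=\max\{r:v_i(r)=rc_i\}>0$, the reciprocal of its Gittins index. In this section a BRP policy is a BR policy that breaks ties by smallest rank. In the geometric case $R_k=1/(c_k\mu_k)$, so this agrees with Definition 1.

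Let $w_i(r)=v_i(r)-rv_i'(r)$, using right derivatives. By concavity $w_i$ is nondecreasing, and the equation for $v$ gives
$$w_i(r)=0\ \text{ for } r<R_i,\qquad w_i(r)=1+(Pw(r))_i\ \text{ for } r\ge R_i. \tag{1}$$
Since $(v_i/r)'=-w_i/r^2$, we also have
$$\int_0^R\frac{w_i(r)}{r^2}\,dr=c_i-\frac{v_i(R)}R,\qquad \int_0^\infty\frac{w_i(r)}{r^2}\,dr=c_i. \tag{2}$$
The function $\rho(r)=\sum_i\lambda_iw_i(r)$ is nondecreasing and at most $\rho$.

### B. A cost identity

Let $O$ be the phase that is served effectively in a slot, with $O=\emptyset$ if there is none. Define
$$e_j(r)=\big(1+(Pw(r))_j\big)\mathbf 1_{\{r<R_j\}},\qquad e_\emptyset(r)=1,\qquad d\xi=\frac{dr}{r^2(1-\rho(r))},$$
$$\gamma_{ij}=\int_0^\infty w_ie_j\,d\xi,\qquad \gamma_i=\gamma_{i\emptyset},\qquad \Gamma=\sum_i\nu_i\gamma_i .$$

**Lemma IV.1.** *We have $0\le\gamma_{ij}\le\gamma_i$, and $\gamma_{ij}=0$ if $R_j\le R_i$.*

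**Proof:** The last claim follows from (1). By continuity, $R_jc_j=1+(Pv(R_j))_j$. So (2) gives
$$\int_0^{R_j}\frac{(Pw)_j}{r^2}\,dr=(Pc)_j-c_j+\frac1{R_j}\le\frac1{R_j}.$$
The function $\psi(r)=w_i(r)/(1-\rho(r))$ is nondecreasing. Therefore
$$\gamma_{ij}\le\int_0^{R_j}\frac{\psi(r)}{r^2}\,dr+\frac{\psi(R_j)}{R_j}\le\int_0^\infty\frac{\psi(r)}{r^2}\,dr=\gamma_i.\qquad\square$$

**Lemma IV.2.** *There is a constant $\underline J\ge(1-\bar\mu)\Gamma$ such that, for every policy and every stationary law $\pi$ with finite mean,*
$$\mathbb E_\pi[c\cdot X]=\underline J+\mathbb E_\pi\sum_iX_i\gamma_{iO}. \tag{3}$$
*In particular, $J^*\ge\underline J$. For independent Poisson arrivals, $\underline J\ge(1-\bar\mu/2)\Gamma$.*

**Proof:** Let $W_r(x)=\sum_ix_iw_i(r)$ and $V=\frac12\int W_r^2\,d\xi$. In one slot, $W_r$ changes by $A_r$ through arrivals and by $D_r$ through service. These two variables are independent. We have $\mathbb EA_r=\rho(r)$, and (1) gives $\mathbb E[D_r\mid X,O]=e_O(r)-1$. Using (2),
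$$\Delta V(x)=-c\cdot x+\mathbb E\Big[\sum_ix_i\gamma_{iO}\,\Big|\,x\Big]+\frac12\int\mathbb E[(A_r+D_r)^2\mid x]\,d\xi . \tag{4}$$
The last term is bounded in $x$. Let $\underline J$ be its mean under $\pi$. Then (3) follows from Lemma II.1(c).

It remains to compute $\underline J$. Stationarity of each $X_i$ gives $\mathbb P_\pi(O=j)=\nu_j$, and hence $\mathbb E_\pi D_r=-\rho(r)$. Suppose that $O=j$, and let $w^+$ be the value of $w$ for the served user after service, with $w^+=0$ if it departs. Then
$$D_r^2=\big((w^+)^2-w_j^2\big)-2w_jD_r .$$
The first term has stationary mean $-\sum_i\lambda_iw_i^2$, since $\nu P-\nu=-\lambda$. The second has stationary mean $2\sum_j\nu_jw_j$, by (1). Thus
$$\frac12\mathbb E_\pi(A_r+D_r)^2=\sum_j\nu_jw_j-\rho(r)^2+\frac12\Big(\mathbb EA_r^2-\sum_i\lambda_iw_i^2\Big),$$
which does not depend on the policy.

The last bracket is nonnegative because arrivals are nonnegative integers. It equals $\rho(r)^2$ for independent Poisson arrivals. Finally, (1) gives $\bar\mu w_j(r)\ge1$ when $R_j\le r$, so
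$$\rho(r)^2\le\rho(r)=\nu(I-P)w\le\sum_{j:R_j\le r}\nu_j\le\bar\mu\sum_j\nu_jw_j .$$
Integrating against $\xi$ gives both bounds on $\underline J$. □

### C. The guarantee

**Theorem IV.3.** *If $\rho<1$ and $\bar\mu<1$, every BRP policy $f$ has finite cost, and*
$$J^f\le\Big(1+\frac{1-q}{q(1-\bar\mu)}\Big)J^* .$$
*For independent Poisson arrivals, $\bar\mu$ may be replaced by $\bar\mu/2$, and $\bar\mu=1$ is allowed.*

**Proof:** Fix a state $x$ and a phase $i$. Let $H_i$ be the event that no user of rank at most $R_i$ is in its best state. Outside $H_i$, the policy effectively serves a user of rank at most $R_i$, so $\gamma_{iO}=0$.

Let $H_i'$ be the event that exactly one user of rank at most $R_i$ is in its best state, and that this user is in phase $i$. On $H_i'$ we have $O=i$. Since the channels are independent,
$$q_ix_i\,\mathbb P(H_i\mid x)=(1-q_i)\,\mathbb P(H_i'\mid x).$$
With Lemma IV.1, this gives
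$$\mathbb E[x_i\gamma_{iO}\mid x]\le\gamma_ix_i\,\mathbb P(H_i\mid x)\le\gamma_i\frac{1-q_i}{q_i}\,\mathbb P(O=i\mid x). \tag{5}$$

So the middle term of (4) is bounded, and $J^f<\infty$ by Lemma II.1(b). The empty state is reachable through slots with no arrivals in which all users are in their best state. Combining Lemma II.1(a), (3) and (5),
$$J^f\le\underline J+\sum_i\nu_i\gamma_i\frac{1-q_i}{q_i}\le\underline J+\frac{1-q}{q}\,\Gamma .$$
The bounds of Lemma IV.2 complete the proof. □

## V. A lower bound for index policies

From now on, service requirements are geometric.

### A. The systems

Fix $q\in(0,1)$ and $\mu,\eta\in(0,1/2]$. Put
$$a=1-q,\qquad \delta=e^{-8/q}<q,\qquad \delta_k=\delta(1+\eta)^{-k}.$$
For $K\ge1$ and $\theta\in(0,1)$, the system $S(K,\theta)$ has unit costs and the following classes, with independent arrivals.

- Class $0$ is *fast*. It has one channel state, departure probability $\mu_0=\mu$, and Bernoulli arrivals of rate $\lambda=(1-\delta)\mu$.
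- Classes $k=1,\dots,K$ are *slow*. A user is ON with probability $q$, and then has departure probability $\mu_k=\mu\theta^k$. Otherwise it is OFF and cannot depart. Arrivals are Poisson, with load $\rho_k=\eta\delta_k$.

Thus $1-\sum_{j\le k}\rho_j=\delta_k$. We write $\varepsilon=\delta_K=1-\rho$. The sizes are spread out as in heavy-tailed queues, where size-based scheduling can keep the mean number of users logarithmic in $1/\varepsilon$ [18].

A state is written $x=(m,z)$, where $m=x_0$ and $z=(x_1,\dots,x_K)$. The corresponding random variables are $X_0$ and $Z$. For a given policy, $\sigma(m,z)$ denotes the probability that class $0$ is served in state $(m,z)$.

By Lemma II.1(c), under a stationary law with finite mean, class $k$ is served in its best state with probability $\rho_k$. So a fraction $\varepsilon$ of the slots is *wasted*, meaning that it is idle or given to an OFF user.

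**Lemma V.1.** *Let $\theta_l\to0$, and let $\pi_l$ be stationary laws of policies $f_l$ in $S(K,\theta_l)$, with bounded means. Along a subsequence, $\sigma_l\to\sigma$ pointwise and $\pi_l\to\pi$ in total variation. For every $z$ of positive $\pi$-probability and every $m\ge0$,*
$$\pi(m\mid z)\,\lambda\,(1-\mu\sigma(m,z))=\pi(m+1\mid z)\,(1-\lambda)\,\mu\,\sigma(m+1,z). \tag{6}$$
*If $\bar m(z)$ is the mean of $\pi(\cdot\mid z)$, then*
$$\max_m\pi(m\mid z)\ge\frac1{4\bar m(z)+2}. \tag{7}$$

**Proof:** The subsequence exists by tightness and a diagonal argument. Under $\pi_l$, the probability flows into and out of the set $\{(m',z):m'\le m\}$ are equal. In any state, $z$ changes in one slot with probability at most $2\theta_l$. Letting $l\to\infty$ gives (6). For (7), Markov's inequality puts mass at least $1/2$ on the integers in $[0,2\bar m(z)]$. □

### B. The cost of index policies

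**Proposition V.2.** *Let $J=\liminf_{\theta\to0}\inf_fJ^f$, where $f$ ranges over the index policies in $S(K,\theta)$. Then*
$$\log(1/\varepsilon)\le qJ+\tfrac12+\log(8J+4).$$

The proof is in Appendix A. A slot is wasted whenever class $0$ is empty and all slow users are OFF. We show that, under an index policy, each unit of mean population reduces the logarithm of this probability by at most about $q$.

### C. A tie-breaking rule that counts users

Our policy $g$ keeps a small reserve of fast users. This lets the slow user of smallest mean size take nearly all the capacity that class $0$ does not need. As the reserve runs low, more slow users are allowed to overtake class $0$, which protects the rest of the reserve.

Logarithmic safety stocks are a familiar device in network control [19], [20]. Here the number of overtaking users doubles at regular steps, so a reserve of order $\log\log(1/\varepsilon)$ is enough.

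Put $\alpha=a/(1-\delta)<1$ and $\beta=q\eta/2$. Choose an integer $M$ with $\alpha^M\le(1-\alpha)\beta$, and let
$$h(N)=M\lceil\log_2(N+1)\rceil,\qquad b_d=2^{\lfloor(d-1)/M\rfloor}.$$

**Definition 3 (Reserve policy $g$).** *In state $(m,z)$, let $h=h(|z|)$. Draw an integer $G$ with $\mathbb P(G\ge j)=\beta^j$ for $j\ge0$, and set*
$$B=\begin{cases}0,& m>h,\\ b_{h+1-m}+G,&1\le m\le h,\\ \infty,&m=0.\end{cases}$$
*List the slow users by increasing class, in random order within a class. Serve the first ON user among the first $B$ on the list. If there is none, serve a class-$0$ user if one is present.*

This is a BR policy. It differs from a BRP policy only in how it breaks ties.

**Proposition V.3.** *In $S(K,\theta)$,*
$$\limsup_{\theta\to0}J^g\le\eta(1+\eta)K+\frac{1+M+M\log_2(K+1)}{\delta}.$$

The proof is in Appendix B. We can now state the main result.

**Theorem V.4.** *Let $q\in(0,1)$, $\mu\in(0,1/2]$ and $\Lambda<1/q$. There is a system $S(K,\theta)$, with unit costs, $\rho<1$, $\min_kq_k=q$ and $\bar\mu=\mu$, in which every index policy $f$ satisfies*
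$$J^f\ge\Lambda J^g\ge\Lambda J^* .$$

**Proof:** We have $\log(1/\varepsilon)=K\log(1+\eta)+8/q$, and $\delta$ and $M$ do not depend on $K$. Proposition V.2 gives $J\ge K\log(1+\eta)/q-O(\log K)$. The bound in Proposition V.3 is $\eta(1+\eta)K+O(\log K)$. As $K\to\infty$, the ratio of these two bounds tends to
$$\frac1q\cdot\frac{\log(1+\eta)}{\eta(1+\eta)} .$$
Choose $\eta$ so small that this exceeds $\Lambda$, then $K$ large, and then $\theta$ small. □

## VI. Lower bounds for other policies

### A. Bounded counting

We say that a policy *counts up to $L$* in $S(K,\theta)$ if its decisions depend on $m$ only through $\min(m,L)$. It may use all information about the slow users. The case $L=1$ includes every priority-index policy of [1] whose tie-breaking rule does not depend on the numbers of users.

**Theorem VI.1.** *Let $q\in(0,1)$, $\mu\in(0,1/2]$, $L\ge1$ and $\Lambda<1/\big(L\log\frac1{1-q}\big)$. There is a system $S(K,\theta)$ in which every policy that counts up to $L$ has $J^f\ge\Lambda J^*$. In particular, one may take $\Lambda=(1/q-1)/L$.*

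**Proof:** Take $\theta_l\to0$ and such policies $f_l$ with $J^{f_l}\to J<\infty$, and apply Lemmas II.1(a) and V.1. In state $(m,z)$, the slot is wasted with probability at least $(a^{|z|}-\sigma_l(m,z))^+$. Hence
$$\varepsilon(z):=\sum_m\pi(m\mid z)\,(a^{|z|}-\sigma(m,z))^+$$
satisfies $\mathbb E_\pi\varepsilon(Z)\le\varepsilon$.

Fix $z$, and write $p_m=\pi(m\mid z)$ and $\sigma_m=\sigma(m,z)$. By (6), $p_m\sigma_m\le2p_{m-1}$, with $p_{-1}=0$. So $p_ma^{|z|}\le\varepsilon(z)+2p_{m-1}$, and by induction
$$p_m\le(2^{m+1}-1)\,\varepsilon(z)\,a^{-(m+1)|z|}.$$
For $m\ge L$, equation (6) makes $p_m$ geometric. Its ratio must be below one, which means that $\sigma_L>1-\delta\ge1/2$. Thus $p_m\le p_L\le4p_{L-1}$ for $m\ge L$. With (7), we obtain
$$\varepsilon(z)\ge\frac{a^{L|z|}}{2^{L+2}(4\bar m(z)+2)} .$$
Jensen's inequality now gives
$$\log(1/\varepsilon)\le LJ\log(1/a)+\log\big(2^{L+2}(4J+2)\big).$$
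We conclude as in Theorem V.4. The last claim follows from $\log(1/a)<q/a$. □

### B. Best-rate policies

**Theorem VI.2.** *Let $q\in(0,1)$, $\mu\in(0,1/2]$ and $\Lambda<1/q$. There is a two-class system, with unequal costs, $\rho<1$, $\min_kq_k=q$ and $\bar\mu=\mu$, in which every BR policy has $J^f\ge\Lambda J^*$.*

**Proof:** Class $1$ has departure probability $\mu$ with probability $q$, and $(1-\eta)\mu$ otherwise. Class $2$ has one channel state, with departure probability $\theta<\mu$. Arrivals are independent and Bernoulli, with $\rho_1=\eta(1-\eta)$ and $\rho_2=1-2\eta$. Let $c_1=1$.

Take a BR policy of finite cost, and a stationary law as in Lemma II.1(a). While class $2$ is present, class $1$ is served only in its best state, so it has a departure with probability at most $\mu qx_1$. For $F(x)=x_1\mathbf 1_{\{x_2>0\}}$, this gives
$$\Delta F(x)\ge\lambda_1\mathbf 1_{\{x_2>0\}}-\mu qx_1-\theta(x_1+1).$$
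Since $\mathbb P_\pi(X_2>0)\ge\rho_2$, Lemma II.1(c) yields
$$J^f\ge\mathbb E_\pi X_1\ge\frac{\mu\rho_1\rho_2-\theta}{\mu q+\theta}.$$

For comparison, give class $1$ strict priority, and pick one of its users without looking at the channels. If that user is in its best state, idle with probability $\eta$. Class $1$ is then a Bernoulli queue with constant departure probability $(1-\eta)\mu$ and load $\eta$, so its mean length is at most $\eta/(1-\eta)$. Class $2$ has finite mean, by Theorem IV.3 for constant channels at total load $1-\eta$.

Letting $c_2\to0$ and then $\theta\to0$, the resulting lower bound on $J^f/J^*$ tends to at least $(1-\eta)^2(1-2\eta)/q$. Take $\eta$ small. □

**Corollary VI.3.** *Fix $q\in(0,1)$. Let $\mathcal S_\mu$ be the set of systems of Section II with $\rho<1$, all $q_k\ge q$ and all $\mu_k\le\mu$. If $\mathcal F$ is the family of index policies, of BR policies or of BRP policies, then*
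$$\lim_{\mu\to0}\ \sup_{\mathcal S_\mu}\ \inf_{f\in\mathcal F}\frac{J^f}{J^*}=\frac1q .$$
*For index policies, this remains true when only unit costs are allowed.*

**Proof:** Give index $c_k\mu_k$ to users in their best state and index $0$ to the others. This policy belongs to all three families, so Theorem IV.3 gives the upper bound. Theorems V.4 and VI.2 give the lower bounds. □

## VII. Conclusion

The policies singled out by the fluid analysis of [1] have a steady-state guarantee at every stable load. For short slots the guarantee is $1/q$, and neither a different index nor a different BR tie-breaking rule improves it in the worst case. For fixed $\bar\mu\le1/2$, our bounds differ by a factor of at most $1/(1-\bar\mu)$.

The examples are extreme, so they do not contradict the good behavior of PI in simulations. They also do not cover indices that depend on a user's history, such as Proportional Fair. We leave open whether a simple policy that counts users, and sometimes passes over a user in its best state, achieves a ratio $o(1/q)$ on all systems.

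## Appendix A: Proof of Proposition V.2

We use the Harris–FKG inequality [21, Theorem 20.4]. It states that, if $\Pi$ is a Poisson process of finite intensity and $F_1,F_2$ are bounded functions that do not increase when points are added, then
$$\mathbb E[F_1(\Pi)F_2(\Pi)]\ge\mathbb EF_1(\Pi)\,\mathbb EF_2(\Pi).$$
By induction it extends to finite products of nonnegative such functions. The next lemma adapts the fact that associated point processes have void probabilities at least as large as Poisson ones [22].

Under an index policy the empty state is reachable from every state: with positive probability nobody arrives, every user is ON, and the served user departs. So all of Lemma II.1(a) applies.

**Lemma A.1.** *Let $\pi$ be the stationary law of an index policy of finite cost in $S(K,\theta)$. Let $\tau>0$, and let $\varphi:\mathbb N^K\to[\tau,1]$ be nonincreasing. Then*
$$\mathbb E_\pi[\varphi(Z)a^{|Z|}]\ge\exp\big(\mathbb E_\pi\log\varphi(Z)-q\,\mathbb E_\pi|Z|\big).$$

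**Proof:** Start empty, and fix a time $t$ and an integer $n$. Give every user an independent mark. For each slot before $t$, the mark lists the user's channel state, its variable $U$, and a coin that decides whether it departs if served. It also contains a color, uniform on $\{1,\dots,n\}$.

The marked slow arrivals form a Poisson process $\Pi$. It is independent of the $\sigma$-field $\mathcal G$ generated by the variables $\omega$ and the marked class-$0$ arrivals.

Adding points to $\Pi$ can only enlarge the set of users present at each time. To see this, note that the marks and $\omega$ order all users in a slot, regardless of who is present. Suppose that the two sets of present users satisfy $S\subseteq S'$. If the top user of $S'$ lies in $S$, it is served in both systems, and it departs from both or from neither. Otherwise $S'$ loses no member of $S$. In both cases the inclusion persists.

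Let $Y_j$ be the number of slow users of color $j$ at time $t$. Then $\varphi(Z(t))$ and each $a^{Y_j}$ are nonincreasing in $\Pi$. Apply Harris–FKG given $\mathcal G$, and use $a^{Y_j}\ge1-qY_j$ and the symmetry of the colors. For large $n$,
$$\mathbb E[\varphi(Z(t))a^{|Z(t)|}\mid\mathcal G]\ge\mathbb E[\varphi(Z(t))\mid\mathcal G]\,\Big(1-\frac qn\,\mathbb E\big[|Z(t)|\,\big|\,\mathcal G\big]\Big)^n .$$
Let $n\to\infty$, take expectations and apply Jensen's inequality. This proves the claim with $Z(t)$ in place of $Z$. Finally, let $t\to\infty$ using Lemma II.1(a). □

We now prove the proposition, assuming $J<\infty$. Take $\theta_l\to0$ and index policies $f_l$ with $J^{f_l}\to J$, and apply Lemma V.1. Along a further subsequence, $\mathbb E_{\pi_l}|Z|$ converges to some $J_1$. By Fatou's lemma,
$$\mathbb E_\pi X_0\le J-J_1. \tag{8}$$

*Step 1: how class $0$ is served.* Under an index policy, condition on $\omega$ and on the channel states and draws of the slow users. Each class-$0$ user then loses to the top slow user independently, with some probability $\Theta$. Here $\Theta=0$ if $z=0$.

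So $y(m,z):=1-\sigma(m,z)$ equals $\mathbb E\Theta^m$, and adding slow users can only increase $\Theta$. Hence $y$ is nonincreasing in $m$ and nondecreasing in $z$. By Jensen's inequality,
$$y(i,z)\le y(n,z)^{i/n},\qquad 1\le i\le n. \tag{9}$$
These three properties pass to the limit $\sigma$ of Lemma V.1, which we use from now on. Define
$$p(z)=\Big(\sum_{m\ge0}\prod_{i=1}^m\frac{\lambda(1-\mu\sigma(i-1,z))}{(1-\lambda)\mu\sigma(i,z)}\Big)^{-1},$$
with $p(z)=0$ if the sum is infinite or a denominator vanishes. This function is nonincreasing in $z$.

*Step 2: a lower bound on $p(z)$.* Fix $z$ of positive $\pi$-probability, and write $\sigma_i$, $y_i$ and $\bar m$ for the quantities at $z$. If $\sigma_1=0$, then (9) gives $\sigma_i=0$ for all $i$, which contradicts (6). So $\sigma_i>0$ for $i\ge1$, and (6) gives
$$\pi(m\mid z)=p(z)\,\frac{r_1\cdots r_m}{1-\mu\sigma_m},\qquad r_i=\frac{\lambda(1-\mu\sigma_i)}{(1-\lambda)\mu\sigma_i}.$$

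We have $r_i\ge1$ if and only if $y_i\ge\delta$. Let $n$ be the least $i\ge1$ with $y_i<\delta$. It exists because $\pi(\cdot\mid z)$ is summable. Since $\pi(m\mid z)$ is nondecreasing for $m\le n-1$, we have $n\le2\bar m+1$.

Because $\lambda\le\mu\le1/2$, we also have $r_i\le(1+y_i)/\sigma_i\le(1-y_i)^{-2}$. By (9), $y_i\le\delta^{i/n}$ for $i\le n$. Therefore
$$\sum_{i<n}\log r_i\le-2\sum_{i\ge1}\log(1-\delta^{i/n})\le\frac{2n}{\log(1/\delta)}\int_0^\infty-\log(1-e^{-u})\,du=\frac{\pi^2qn}{24}\le\frac{qn}2 .$$
As $r_i<1$ for $i\ge n$, it follows that $\max_m\pi(m\mid z)\le2p(z)e^{q\bar m+1/2}$. Combining this with (7),
$$-\log p(z)\le q\,\bar m(z)+\tfrac12+\log(8\bar m(z)+4). \tag{10}$$

*Step 3: counting wasted slots.* Under each $\pi_l$ we have $\mathbb E[\mathbf 1_{\{X_0=0\}}a^{|Z|}]\le\varepsilon$. In the limit, this reads $\mathbb E_\pi[p(Z)a^{|Z|}]\le\varepsilon$. Apply Lemma A.1 to $\pi_l$ with the fixed function $\varphi=\max(p,\tau)$, and let $l\to\infty$. We obtain
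$$\varepsilon+\tau\ge\mathbb E_\pi[\varphi(Z)a^{|Z|}]\ge\exp\big(\mathbb E_\pi\log p(Z)-qJ_1\big).$$
Let $\tau\to0$. By (10), Jensen's inequality and (8),
$$\log(1/\varepsilon)\le qJ_1+q(J-J_1)+\tfrac12+\log(8J+4).\qquad\square$$

## Appendix B: Proof of Proposition V.3

Under $g$, let $s_k(x)$ be the probability that class $k$ is served in state $x$, and let $u_k=1-\sum_{j\le k}s_j$. These functions do not depend on $\theta$. We first show that $B$ has a rapidly decaying tail.

**Lemma B.1.** *Fix $z\ne0$, and let the number of class-$0$ users follow a law $\pi(\cdot\mid z)$ that satisfies (6) for the policy $g$. Then*
$$\mathbb P(B\ge i+1\mid z)\le2\beta\,\mathbb P(B\ge i\mid z),\qquad 1\le i\le|z| .$$

**Proof:** Let $h=h(|z|)$, and put $p_d=\pi(h+1-d\mid z)$ for $1\le d\le h+1$. We call $d$ the depth. Note that $b_h\le|z|<b_{h+1}$.

At depth $d\le h$, class $0$ is served with probability at most $a^{b_d}<1-\delta$. At depth $h+1$ it is not served. So $1-\mu\sigma\ge1-\lambda$ at all these depths, and (6) gives
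$$p_{d+1}\le\frac{a^{b_d}}{1-\delta}\,p_d\le\alpha^{b_d}p_d,\qquad 1\le d\le h. \tag{11}$$
By Definition 3,
$$\mathbb P(B\ge i\mid z)=\sum_{d=1}^{h+1}p_d\,\beta^{(i-b_d)^+},\qquad 1\le i\le|z|+1. \tag{12}$$

Fix $i\le|z|$, and let $2^j\le i<2^{j+1}$. Then $M(j+1)\le h$. The terms of (12) with $d\le M(j+1)$ have $b_d\le i$, so they are multiplied by $\beta$ when $i$ increases by one. By (11) and the choice of $M$, the remaining terms sum to at most
$$\sum_{d>M(j+1)}p_d\le\frac{\alpha^{M2^j}}{1-\alpha}\,p_{Mj+1}\le\beta^{2^j}p_{Mj+1}\le\beta\,\mathbb P(B\ge i\mid z).$$
The last step uses the term $d=Mj+1$ of (12), for which $i-b_d\le2^j-1$. □

*Step 1: uniform bounds.* For $0\le k\le K$, let $W_k=\sum_{j\le k}x_j/\mu_j$ and $V_k=\mu_kW_k^2/2$. The increment of $W_k$ has mean $u_k-\delta_k$. Its second moment is at most
$$\sum_{j\le k}\frac{\rho_j+s_j}{\mu_j}+\mathbf 1_{\{k\ge1\}},$$
where for $k=0$ we use that arrivals are Bernoulli. Since $0\le\mu_kW_k-x_k\le\theta|x|$,
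$$\Delta V_k(x)\le-\delta_kx_k+x_ku_k+\frac{\rho_k+s_k}2+\theta(|x|+2). \tag{13}$$

Let $n_k=x_1+\dots+x_k$, with $n_0=0$. For $k\ge1$, the slot goes to none of the classes $0,\dots,k$ only if $B>n_k$ and the first $n_k$ slow users are OFF. Thus
$$u_k(x)\le a^{n_k}\,\mathbb P(B>n_k\mid x). \tag{14}$$
In particular, $x_ku_k\le x_ka^{x_k}\le1/q$ for $k\ge1$. Also $x_0u_0\le h(|z|)$, because class $0$ is always served when $x_0>h(|z|)$.

Now sum (13) over $k$. Since $h$ grows logarithmically, for $\theta\le\varepsilon/(4K+4)$ we get
$$\sum_k\Delta V_k(x)\le C-\varepsilon|x|/2,$$
with $C$ independent of $\theta$. So $J^g$ is bounded as $\theta\to0$. The empty state is reachable from every state, so $J^g$ is the stationary mean of $|X|$. Taking stationary expectations in (13), and using $\mathbb Es_k=\rho_k$,
$$\delta_k\,\mathbb EX_k\le\rho_k+\mathbb E[X_ku_k]+O(\theta). \tag{15}$$

*Step 2: the slow classes.* Take $\theta_l\to0$ along which $J^g$ tends to its limit superior, and let $\pi$ be given by Lemma V.1. Fix $k\ge1$ and $z$ with $x_k\ge1$.

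The first class-$k$ user on the list is served if $B>n_{k-1}$, all earlier users are OFF, and it is ON. Hence
$$\mathbb E_\pi[s_k\mid z]\ge q\,a^{n_{k-1}}\,\mathbb P(B>n_{k-1}\mid z).$$
By (14) and $x_k$ applications of Lemma B.1,
$$x_k\,\mathbb E_\pi[u_k\mid z]\le\frac{x_k(2\beta)^{x_k}}q\,\mathbb E_\pi[s_k\mid z]\le\eta\,\mathbb E_\pi[s_k\mid z],$$
because $2\beta=q\eta\le1/2$.

The functions $x_ku_k$ and $s_k$ are bounded, so their means under $\pi_l$ converge to their means under $\pi$. Thus $\lim_l\mathbb E_{\pi_l}[X_ku_k]\le\eta\rho_k$, and (15) gives
$$\limsup_l\mathbb E_{\pi_l}|Z|\le\sum_{k=1}^K(1+\eta)\frac{\rho_k}{\delta_k}=\eta(1+\eta)K\le K .$$

*Step 3: the fast class.* By (15) and Jensen's inequality,
$$\delta\,\mathbb E_{\pi_l}X_0\le1+\mathbb E_{\pi_l}h(|Z|)+O(\theta_l)\le1+M+M\log_2\big(1+\mathbb E_{\pi_l}|Z|\big)+O(\theta_l).$$
Together with Step 2, this proves the proposition. □
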